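# Critical Crowd Size for Optimal Aggregation of Angle Vectors with Three Workers per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced vectors are usually combined by weighted voting, with the aim of approaching an oracle that knows each worker's reliability. An oracle that knows the full noise distributions can be better by an arbitrary factor. We determine how closely this stronger oracle can be approached without ground truth when each task asks three workers for $D$ angles. The angles lie on a grid. Errors are additive, independent, unbiased, and at most $M$ grid steps (less than a quarter turn) per coordinate. For fixed $D$, $n$ workers and $m$ evenly spread tasks, with $m$ between a polynomial in $nM$ and an exponential in $M$, the minimax excess squared error is
$$\Theta\Big(M^2\min\Big\{1,\ \frac{(M/\log m)^{2D}}{n^3}\Big\}\Big).$$
With polynomially many tasks, the critical crowd size is therefore $(M/\log M)^{2D/3}$. The lower bound holds for every fixed assignment. Below a small constant times the critical size, we construct two crowds on which the stronger oracle is almost exact, while no algorithm is guaranteed to beat plain averaging on both by more than a factor of about $4/3$. For a larger fixed number of workers per task, we place the critical size between two powers of $M$.

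**Keywords:** Crowdsourcing · Vector regression · Lower bound

## 1 Introduction

Many crowdsourcing tasks ask for a vector, such as a bounding box or the angles of a human pose. A requester typically buys a few responses per task from a much larger pool of workers. Since no answers are known, the rule for combining the responses must be learned from the disagreements among workers.

Kim, Lee and Jung [9] proposed an iterative algorithm for such tasks and applied it to both positions and angles. It learns one reliability per worker and returns a weighted average. In a Dirichlet crowd model, they give a condition under which their error bound approaches that of an oracle with known reliabilities. This oracle also serves as the lower bound in their synthetic experiments.

However, one number does not describe a worker's errors. Some workers round their answers, and others are exact apart from an occasional slip. A rule adapted to these habits can be far more accurate than any fixed weights. The real limit of improvement is thus an oracle that knows the noise distributions.

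In this paper, we ask how much of this improvement is attainable. We use the task-worker graph of [9], with arbitrary bounded additive noise in place of the Dirichlet model. For angle tasks with three responses each, we prove matching upper and lower bounds on the gap to the stronger oracle (Table 1). The gap is governed by the *number of workers in the pool*. With $n=M^\alpha$ workers and $0<\alpha<2D/3$, it stays of order $M^2$ up to $\exp(M^{1-3\alpha/(2D)})$ tasks, even if every triple of workers is observed many times. With $\alpha>2D/3$, polynomially many evenly spread tasks reduce it to $o(M^2)$. We also show that this obstruction is absent for positions in a bounded interval.

**Table 1.** Benchmarks in the analysis of aggregation methods

| Source | Noise | Benchmark |
|---|---|---|
| Kim et al. [9] | Dirichlet | Known reliabilities |
| Ok et al. [12] | Gaussian, finitely many variances | Known variances, Bayes rule |
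| Ignatiadis et al. [7] | Nonparametric, exchangeable responses | Bayes rule with one response held out |
| This paper | Nonparametric, bounded, worker-specific | Known distributions, all responses used |

**Related Work.** For Gaussian workers, [12] bounds the gap to the known-variance oracle on random regular graphs, and [3,4,6] study a single mean observed with unknown variances. The optimal rule for known noise is linear in these models. For general noise it is the estimator of Pitman [13].

Kotlarski [10] showed that two differences of three independent variables determine their distributions up to a common shift, provided that the characteristic functions do not vanish. [11] turns this identification into an estimator, and our Lemma 1 uses the same idea of comparing logarithmic derivatives. [2] removes the nonvanishing assumption and obtains logarithmic minimax rates for the density of a compactly supported signal. These works estimate distributions from one fixed set of sources.

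The closest work on learning the aggregation rule is [7]. It regresses one response on the others, so its guarantees refer to rules with a response held out and to their average. To our knowledge, no published result determines the gap to the full oracle as a function of the size of the pool.

Our lower bound borrows two ideas. Gaps in a Fourier support can prevent recovery from triple correlations [8], and partial spreads provide many subspaces that meet pairwise only in zero [1]. We combine them so that *every* triple in a large pool has an informative pattern which *no* pair can calibrate.

## 2 Preliminaries

There are $m$ tasks and $n$ workers. A bipartite graph $G$, fixed in advance, assigns each task to a *team* of $l\ge3$ distinct workers. We call $G$ *balanced* if every possible team receives between one half and twice its share $m/\binom nl$. Equal shares give an $(l,r)$-regular graph with $r=lm/n$. By the Chernoff bound, independent uniform teams are also balanced with high probability when $m\gg n^l\log n$.

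The circle is divided into $N$ steps, and task $i$ has an arbitrary truth $t_i\in\mathbb Z_N^D$. Worker $j$ responds with
$$A_{ij}=t_i+\xi_{ij}\pmod N,\qquad \xi_{ij}\sim f_j,$$
and all errors are independent. A *crowd* is a list $f=(f_1,\dots,f_n)$ of mean-zero distributions on $\{-M,\dots,M\}^D$, where $M\ge1$ and $N>4M$.

An algorithm knows $G,M,N$ and the responses, and may be randomized. Its error $\mathrm E_{\mathcal{ALG}}$ is the expected squared distance between $\hat t_i$ and $t_i$ in $(\mathbb R/N\mathbb Z)^D$, averaged over the tasks.

When one team $T$ is under discussion, we drop the task index and call its first member worker 1. Since $N>4M$, the responses determine the integer *contrasts*
$$Z=(\xi_j-\xi_1)_{j\in T\setminus\{1\}}.$$
They lie in a set of $V=(4M+1)^{D(l-1)}$ points. We denote their distribution by $p_T$.

**Majority Voting ($\mathcal{MV}$) and Reliability Oracle ($\mathcal{OC}$).** The contrasts let us unwrap the responses and average them. Majority voting uses equal weights. The reliability oracle uses the best fixed weights, which are proportional to $1/\mathbb E\|\xi_j\|_2^2$.

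**Distribution Oracle ($\mathcal{DO}$).** This oracle knows $f$ and returns $A_1-g_T(Z)$, where
$$g_T(z)=\mathbb E[\xi_1\mid Z=z],\tag{1}$$
with $g_T(z)=0$ if $p_T(z)=0$. Its error does not depend on the truths.

We recall why it is minimax. Draw the truths independently and uniformly. The first responses of the tasks are then uniform and independent of all errors. Hence any estimate has the form $A_1-\Gamma$, where $\Gamma$ depends on the contrasts of all tasks and on independent randomness whose law does not involve $f$.

For $|y|\le N/2$, the map $y\mapsto\operatorname{sign}(y)\min\{|y|,N/2-|y|,M\}$ is 1-Lipschitz from the circle to $[-M,M]$ and fixes that interval. We may therefore assume that $\Gamma\in[-M,M]^D$. The error on the task is then
$$\mathbb E\|\xi_1-\Gamma\|_2^2=\mathbb E\|\xi_1-g_T(Z)\|_2^2+\mathbb E\|g_T(Z)-\Gamma\|_2^2.\tag{2}$$

In particular, $\mathrm E_{\mathcal{DO}}\le\mathrm E_{\mathcal{OC}}\le\mathrm E_{\mathcal{MV}}$. The first gap can be an arbitrary factor. Let $l=3$ and $D=1$, and let each worker err by $\pm M$ with probability $p$ and be exact otherwise. Then $\mathrm E_{\mathcal{OC}}=pM^2/3$, whereas the median has error at most $3p^2M^2/2$.

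We study the minimax excess error
$$\mathcal R(G)=\inf_{\mathcal{ALG}}\ \sup_{f,\,t}\ \big(\mathrm E_{\mathcal{ALG}}-\mathrm E_{\mathcal{DO}}\big).$$

## 3 Inference Algorithm

In this section, we describe the estimator behind the upper bound. As in the messages of [9], a worker is assessed on tasks other than the current one. Here the assessment is a distribution. We make no claim about running time.

### 3.1 Worker Estimate

For task $i$, let $\hat p_T$ be the empirical distribution of the contrasts of team $T$, computed without task $i$. For a candidate crowd $\tilde f$, let $\tilde p_T$ be the corresponding exact distribution. We choose
$$\tilde f\in\arg\min_{\text{crowds}}\ \max_T\|\tilde p_T-\hat p_T\|_1,\tag{3}$$
with a fixed rule for ties. A minimizer exists by compactness. Each worker has one distribution in all of its teams, which lets information pass between teams.

### 3.2 Task Estimate

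Let $T$ be the team of task $i$, and let $\tilde g_T$ be the function (1) under $\tilde f$. We set
$$\hat t_i=A_{i1}-\tilde g_T(Z_i).\tag{4}$$

**Algorithm 1.** Inference Algorithm

> **Input:** $G$, $M$, $N$, $\{A_{ij}\}$
> **for** $i\in[m]$ **do**
> &emsp;Fit a crowd to the other tasks using Eq. 3
> &emsp;Compute $\hat t_i$ using Eq. 4
> **return** $\hat t_1,\dots,\hat t_m$

## 4 Performance Analysis

Throughout this section, we write $\Lambda=M/\log m$ and consider the range
$$C_0\log(nM)\le\log m\le c_0M.\tag{5}$$
Logarithms are natural. The constants are not optimized, and complete proofs are in the Appendix.

### 4.1 Error Bound

**Theorem 1.** *Let $l=3$ and fix $D\ge1$. There are positive constants $c_0,C_0,c,C$, depending only on $D$, such that under (5) every balanced assignment satisfies*
$$cM^2\min\Big\{1,\frac{\Lambda^{2D}}{n^3}\Big\}\le\mathcal R(G)\le CM^2\min\Big\{1,\frac{\Lambda^{2D}}{n^3}\Big\}.$$
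*Algorithm 1 attains the upper bound. The lower bound holds for every assignment with three workers per task, balanced or not.*

Thus no assignment has a smaller order of excess error than a balanced one. Within the range (5), additional tasks help only logarithmically.

**Proof Sketch.** Divide the frequency domain into about $\Lambda^D$ cells. If two workers have non-negligible Fourier coefficients in the same cell, a task that they share calibrates them there. A team can therefore be difficult only if it has three frequencies summing to zero, each in a cell used by just one worker. There are $O(\Lambda^{2D})$ such triples of cells, and each belongs to at most one team.

For the lower bound, we give about $\Lambda^{2D/3}$ workers a progression of about $\Lambda^{D/3}$ frequencies each. Any two progressions meet only in zero. By the pigeonhole principle, any three contain a nontrivial zero sum.

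**Corollary 1.** *Under the hypotheses of Theorem 1, as $M\to\infty$ along balanced assignments,*
$$\mathcal R(G)=o(M^2)\iff n/\Lambda^{2D/3}\to\infty.$$

### 4.2 An Example Below the Critical Size

In a small pool, most of the advantage of the distribution oracle can be out of reach.

**Theorem 2.** *Let $l=3$, and fix $D\ge1$ and $\varepsilon>0$. There are positive constants $c_0,C_0,c$, depending only on $D$ and $\varepsilon$, with the following property. If (5) holds and $3\le n\le c\Lambda^{2D/3}$, there are two crowds which, on every assignment, both satisfy*
$$\mathrm E_{\mathcal{DO}}\le\varepsilon M^2,\qquad \mathrm E_{\mathcal{OC}}\le\mathrm E_{\mathcal{MV}}\le(\tfrac13+\varepsilon)M^2.$$
*On every assignment, every algorithm has $\mathrm E_{\mathcal{ALG}}\ge(\frac14-\varepsilon)M^2$ for one of these crowds and some truths.*

**Proof Sketch.** Each worker errs by about $+M$ or $-M$ with equal probability. In one direction the error also carries a fine periodic pattern, and the two crowds differ in which direction this is. With probability $1/4$, all three workers err in the same direction. The contrasts then show whether the pattern is present, so the oracle knows the direction. However, the two crowds generate almost identical data, and an algorithm cannot learn what the pattern means.

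### 4.3 Larger Teams and Position Tasks

The critical size remains polynomial for every fixed team size, although our exponents no longer match.

**Theorem 3.** *Fix $l\ge4$ and $D\ge1$. With positive constants depending only on $l$ and $D$, under (5) every balanced assignment satisfies*
$$cM^2\min\Big\{1,\frac{\Lambda^{D/(l-2)}}{n^l}\Big\}\le\mathcal R(G)\le CM^2\min\Big\{1,\frac{\Lambda^{D(l-1)}}{n^l}\Big\}.$$
*The lower bound holds for every assignment with $l$ workers per task.*

The lower bounds use the rotational symmetry of angles. For bounded positions, a response itself can serve as a regression target.

**Proposition 1.** *Suppose instead that $t_i\in\{0,\dots,N\}^D$ and $A_{ij}=t_i+\xi_{ij}$, without reduction modulo $N$. Let $\mathrm E_{\mathcal{DO}}$ still denote the error of $A_1-g_T(Z)$. If $G$ is balanced and $m\ge n^l$, there is an algorithm with*
$$\mathrm E_{\mathcal{ALG}}\le\mathrm E_{\mathcal{DO}}+12DMNV\sqrt{n^l/m}$$
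*for all crowds and truths.*

## 5 Conclusion

We have determined, up to constants and within the range (5), how closely three responses per angle task can approach the distribution oracle. Large pools make this oracle learnable from polynomially many tasks. In small pools, its advantage over reliability weighting can stay hidden for superpolynomially many tasks, whatever fixed assignment is used. The exact exponent for four or more workers per task and an efficient version of Algorithm 1 remain open.

## Appendix

### A Proof of the Upper Bounds

Fix $l\ge3$. Let $f$ and $\tilde f$ be crowds with $\|p_T-\tilde p_T\|_1\le\delta$ for all teams. A tilde marks quantities computed under $\tilde f$. Fix a coordinate $d$, and let a prime denote differentiation in that coordinate. On $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$, put
$$\varphi_j(v)=\mathbb E e^{\mathrm iv\cdot\xi_j},\qquad \psi_j=\frac{\varphi_j'}{\varphi_j}-\frac{\tilde\varphi_j'}{\tilde\varphi_j}.$$
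Both crowds are unbiased, so $\psi_j(0)=0$.

A *frequency of $T$* is a tuple $u=(u_j)_{j\in T}$ of points of $\mathbb T$ with sum zero. For such a tuple, $e^{\mathrm i\sum u_j\cdot\xi_j}$ is a function of $Z$, and $\Phi_T(u)=\prod_{j\in T}\varphi_j(u_j)$ is the Fourier transform of $p_T$.

**Lemma 1.** *If $|\Phi_T(u)|\ge\theta>0$ and $\theta\ge2\delta$, then $|\psi_j(u_j)-\psi_k(u_k)|\le8M\delta/\theta^2$ for all $j,k\in T$.*

*Proof.* Write $\Phi=\Phi_T(u)$ and
$$X=\mathrm i\,\mathbb E\big[(\xi_{j,d}-\xi_{k,d})e^{\mathrm i\sum_h u_h\cdot\xi_h}\big]=\Big(\frac{\varphi_j'}{\varphi_j}(u_j)-\frac{\varphi_k'}{\varphi_k}(u_k)\Big)\Phi.$$
The integrand is a function of $Z$ bounded by $2M$. Hence $|X-\tilde X|\le2M\delta$ and $|\tilde X|\le2M$. Also $|\Phi-\tilde\Phi|\le\delta$, so $|\tilde\Phi|\ge\theta/2$. The difference in the statement is $|X/\Phi-\tilde X/\tilde\Phi|\le4M\delta/(\theta^2/2)$. ∎

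**Lemma 2.** *Let $F$ be entire with $|F(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$, where $\tau\ge0$. If $|F(x_0)|\ge\eta>0$ for some $x_0\in[0,1]$, then*
$$\int_0^1\log\frac1{|F(x)|}\,dx\le38\Big(\tau+\log\frac1\eta\Big).$$

*Proof.* Put $B=\tau+\log(1/\eta)$. On the circle $|\zeta-x_0|=1$, the function $\tau-\log|F|$ is nonnegative, and its mean is at most $B$ by Jensen's formula. Two thirds of this circle satisfy $|\operatorname{Im}\zeta|\ge1/2$. Some point $\zeta_0$ of that part therefore has $\tau-\log|F(\zeta_0)|\le3B/2$.

For a bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [5, Ch. II]. Applying this to $F(\zeta)e^{\pm\mathrm i\tau\zeta}$ on the half-plane containing $\zeta_0$ gives
$$\int_{\mathbb R}\frac{|\operatorname{Im}\zeta_0|}{\pi|x-\zeta_0|^2}\log\frac1{|F(x)|}\,dx\le\tau|\operatorname{Im}\zeta_0|-\log|F(\zeta_0)|\le\frac{3B}2.$$
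The integrand is nonnegative, and the kernel is at least $1/(8\pi)$ on $[0,1]$. Since $12\pi<38$, the claim follows. ∎

**Exceptional Teams.** Take $0<\eta\le1/2$ and an integer $q\ge1$, and set
$$\tau=2\pi DM/q,\qquad\theta=\eta^{77}e^{-114\tau}.$$
Divide $\mathbb T$ into $q^D$ cubic cells of side $2\pi/q$. Worker $j$ is *active* on a cell if $|\varphi_j|\ge\eta$ somewhere in it. A team $T$ is *exceptional* if it has a frequency $u$ such that each $j\in T$ is the only worker of the pool active on the cell of $u_j$. These notions depend only on the true crowd.

The list of these $l$ cells determines the team. Once the first $l-1$ cells are chosen, the zero-sum condition leaves at most $(l+1)^D$ choices for the last. Hence
$$\#\{\text{exceptional teams}\}\le(l+1)^Dq^{D(l-1)}.\tag{6}$$

**Lemma 3.** *If $\delta\le\theta^3$ and $T$ is not exceptional, then*
$$\sum_zp_T(z)\|g_T(z)-\tilde g_T(z)\|_2^2\le68DM^2V\sqrt\eta.$$

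*Proof.* Put $\nu(z)=\mathbb E[\xi_{1,d}\mathbf 1\{Z=z\}]$. Its Fourier transform is
$$W(u)=-\mathrm i\varphi_1'(u_1)\prod_{j\in T\setminus\{1\}}\varphi_j(u_j).$$
We bound the mean of $|W-\tilde W|$ over a uniform frequency of $T$.

*Frequencies with $|\Phi_T(u)|\ge\eta$.* Every member of $T$ is active on the cell of its own frequency. Since $T$ is not exceptional, there are $j\in T$, a worker $k\ne j$, and $y\in\mathbb R^D$ with $\|y\|_\infty\le2\pi/q$ and $|\varphi_k(u_j+y)|\ge\eta$. Choose distinct $j',j''\in T\setminus\{j\}$, and define
$$F_1(\zeta)=\varphi_j(u_j+\zeta y)\,\varphi_{j'}(u_{j'}-\zeta y),\qquad F_2(\zeta)=\varphi_k(u_j+\zeta y).$$
Lemma 2 applies to $F_1$ with $2\tau$ and $x_0=0$, and to $F_2$ with $\tau$ and $x_0=1$. Adding the two bounds gives an $x\in[0,1]$ with $|F_1(x)F_2(x)|\ge\eta^{76}e^{-114\tau}$.

Put $v=u_j+xy$. We apply Lemma 1 at three frequencies, at each of which the transform has modulus at least $\theta$.

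1. The frequency $u$ of $T$ compares $\psi_1(u_1)$ with $\psi_{j''}(u_{j''})$.
2. Replace $u_j$ and $u_{j'}$ by $v$ and $u_{j'}-xy$. The modulus is at least $\eta|F_1(x)|$. This compares $\psi_{j''}(u_{j''})$ with $\psi_j(v)$.
3. In any team containing $j$ and $k$, give them $v$ and $-v$, and give the other members zero. The modulus is $|\varphi_j(v)\varphi_k(v)|\ge|F_1(x)F_2(x)|$. This compares $\psi_j(v)$ with $\psi_h(0)=0$ for a third member $h$.

Thus $|\psi_1(u_1)|\le24M\delta/\theta^2$. Since $|\varphi_1'|\le M$ and $|\varphi_1(u_1)|\ge\eta$,
$$|W(u)-\tilde W(u)|\le|\psi_1(u_1)|+\delta M/\eta\le25M\sqrt\eta.$$

*Frequencies with $|\Phi_T(u)|<\eta$.* A nonconstant real trigonometric polynomial $P$ of degree at most $M$ takes each value at most $2M$ times per period. Therefore $\int_0^{2\pi}|P'|\mathbf 1\{|P|\le s\}\le4Ms$. Apply this to the real and imaginary parts of $\varphi_1$ along coordinate $d$. It shows that the mean of $|\varphi_1'|\mathbf 1\{|\varphi_1|\le s\}$ on $\mathbb T$ is at most $2Ms$.

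If $|\Phi_T(u)|<\eta$, then either $|\varphi_1(u_1)|$ or the modulus of the product of the other factors is at most $\sqrt\eta$. As $u_1$ is uniform, the mean of $|W|\mathbf 1\{|\Phi_T|<\eta\}$ is at most $3M\sqrt\eta$. On the same set $|\tilde\Phi_T|<2\eta$, so $\tilde W$ contributes at most $3M\sqrt{2\eta}$.

Combining the two cases, Fourier inversion gives $|\nu(z)-\tilde\nu(z)|\le33M\sqrt\eta$ for all $z$. Finally,
$$p_T\,(g_{T,d}-\tilde g_{T,d})^2\le2M\big(|\nu-\tilde\nu|+M|p_T-\tilde p_T|\big).$$
Summing over $z$ and $d$ proves the lemma. ∎

**Completion of the Proof.** Take $\eta=m^{-1/2000}$ and $q=\lceil40000D\Lambda\rceil$. Then $114\tau\le(\log m)/50$, so $\theta^3\ge m^{-1/4}$. For large $C_0$ we also have $\eta\le1/2$ and $m\ge n^l$.

After one task is removed, every team of a balanced assignment retains at least $m/n^l$ tasks. The Cauchy–Schwarz inequality gives $\mathbb E\|\hat p_T-p_T\|_1\le\sqrt{Vn^l/m}$. The true crowd is a candidate in (3), so
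$$\delta:=\max_T\|\tilde p_T-p_T\|_1\le2\max_T\|\hat p_T-p_T\|_1.$$
By Markov's inequality, $\mathbb P(\delta>\theta^3)\le2n^{2l}\sqrt V\,m^{-1/4}$.

The fit is independent of the current task. Conditionally on the fit, the excess error is therefore the sum in Lemma 3, which never exceeds $4DM^2$. By (6) and balance,
$$\frac{\mathrm E_{\mathcal{ALG}}-\mathrm E_{\mathcal{DO}}}{DM^2}\le\frac{8(l+1)^Dq^{D(l-1)}}{\binom nl}+68Vm^{-1/4000}+8n^{2l}\sqrt V\,m^{-1/4}.$$
For large $C_0$, the last two terms total at most $n^{-l}$. For $c_0\le1$, we have $\Lambda\ge1$ and $q=O(\Lambda)$. Together with the bound $4DM^2$, this proves the upper bounds in Theorems 1 and 3. ∎

### B Proof of the Lower Bounds

Set $\beta=2/3$ if $l=3$, and $\beta=1/(l(l-2))$ if $l\ge4$.

**Lemma 4.** *Fix $l$, $D$ and an integer $J\ge1$. There is $c>0$ such that for all sufficiently large $x$ there are positive integers $q$, $\kappa$, $K=Jκ$ and $n_0$, with*
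$$2K+1\le q\le\min\{x,\kappa^l\},\qquad n_0\ge cx^{D\beta},$$
*and homomorphisms $L_1,\dots,L_{n_0}:\mathbb Z^D\to\mathbb Z_q^D$ with the following properties.*

*(a) For at most $l-1$ distinct indices and $\|k_j\|_\infty\le K$, the equation $\sum_jL_j(k_j)=0$ forces every $k_j$ to be zero.*

*(b) For any $l$ distinct indices, this equation has a solution with $0<\|k_j\|_\infty\le\kappa$ for every $j$.*

*Proof.* Let $l=3$. Take $\kappa=\lfloor x^{1/3}\rfloor$ and $P=2K+1$. By Bertrand's postulate, choose a prime $Q\in[\kappa^3/(2P),\kappa^3/P]$, and put $q=PQ$. For large $x$ we have $Q>P$, so $\mathbb Z_q^D\cong\mathbb Z_P^D\times\mathbb Z_Q^D$.

Identify the second factor additively with the field $\mathbb F$ of order $Q^D$, and write $\bar k$ for the image of $k\in\mathbb Z^D$ in it. For $\alpha\in\mathbb F$, define
$$L_\alpha(k)=(k\bmod P,\ \alpha\bar k).$$
Suppose that $L_\alpha(k)+L_{\alpha'}(k')=0$ with $\alpha\ne\alpha'$ and $\|k\|_\infty,\|k'\|_\infty\le K$. The first component gives $k'=-k$. The second gives $(\alpha-\alpha')\bar k=0$, so $k=0$. This proves (a), with $n_0=Q^D\ge cx^{2D/3}$.

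Let $l\ge4$. Take a prime $q\in[x/2,x]$ and $\kappa=\lceil q^{1/l}\rceil$, so that $2K+1\le q$ for large $x$. Identify $\mathbb Z_q^D$ with a field, and choose $L_j(k)=\alpha_j\bar k$ one map at a time. A new violation of (a) involves a nonzero $k$ for the new index, and so determines the new multiplier. While fewer than $n_0$ maps have been chosen, at most
$$n_0^{l-2}(2K+1)^{D(l-1)}=O\big(n_0^{l-2}q^{D(l-1)/l}\big)$$
multipliers are forbidden. This is less than $q^D$ when $n_0$ is a small constant times $q^{D\beta}$.

In both cases, $(\kappa+1)^{Dl}>q^D$. Two tuples in $(\{0,\dots,\kappa\}^D)^l$ therefore have the same value of $\sum_jL_j(k_j)$. Their difference is a nonzero solution, and by (a) none of its $l$ components vanishes. This proves (b). ∎

**The Two Crowds.** Fix an integer $J\ge10$ and put $\gamma=1/J$. From now on, constants in $O(\cdot)$ depend only on $l$ and $D$, while $c_0$ and $C_0$ may also depend on $J$. Apply Lemma 4 with $x=\gamma\Lambda/(3l)$. For small $c_0$, this $x$ is large enough and $n_0\ge l$. Put
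$$H=\lfloor\gamma M/(lq)\rfloor\ge2\log m.$$

Let $U,U'$ be independent and uniform on $\{0,\dots,lq-1\}$. Let $w$ be the distribution on $\mathbb Z^D$ whose coordinates are independent sums of $H$ independent copies of $U-U'$. It is symmetric, supported in $[-\gamma M,\gamma M]^D$, and uniform modulo $q$. Its transform is
$$\hat w(v)=\prod_{d=1}^D\Big(\frac{\sin(lqv_d/2)}{lq\sin(v_d/2)}\Big)^{2H}.$$
Both $\hat w$ and its gradient vanish at the nonzero points of $(2\pi/q)\mathbb Z_q^D$. Moreover, since $|\sin(y/2)|\ge|y|/\pi$ for $|y|\le\pi$,
$$\hat w(v)\le4^{-H}\quad\text{if some }v_d\text{ is at distance at least }2\pi/(lq)\text{ from }2\pi\mathbb Z.\tag{7}$$

Call $n_1=\min\{n,n_0\}$ of the workers *special*, and give them distinct maps from Lemma 4. For a special worker, write $\omega_j(k)=2\pi L_j(k)/q$ and
$$\mu_j(y)=\sum_{\|k\|_\infty\le K}b_ke^{\mathrm i\omega_j(k)\cdot y},\qquad b_k=\prod_{d=1}^D\Big(1-\frac{|k_d|}{K+1}\Big).$$
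Since $L_j$ is a homomorphism, $\mu_j$ is a product of Fejér kernels and is nonnegative. It has period $q$ in each coordinate. By (a), $\omega_j(k)\ne0$ for every nonzero $k$ in the sum. Hence $w\mu_j$ has mass one and mean zero. For the other workers, put $\mu_j=1$.

Let $a=(a_1,0,\dots,0)$, where $a_1$ is the largest multiple of $q$ not exceeding $(1-\gamma)M$. Then $a_1\ge(1-2\gamma)M$. For $\sigma=\pm1$, define
$$f_j^\sigma(y)=\tfrac12w(y-\sigma a)\mu_j(y)+\tfrac12w(y+\sigma a).\tag{8}$$
These distributions have mean zero and are supported in $[-M,M]^D$. We call the two components the *patterned mode* and the *plain mode*.

**Step 1: The Crowds Are Almost Indistinguishable.** Rewrite (8) as
$$f_j^\sigma(y)=\tfrac12\big(w(y-a)+w(y+a)\big)+\tfrac12\sum_{k\ne0}b_kw(y-\sigma a)e^{\mathrm i\omega_j(k)\cdot y},$$
where the sum is absent for workers that are not special. Assign the index $k=0$ and the frequency $\omega_j(0)=0$ to the first term. For any team, expand $\prod_{j\in T}f_j^\sigma(y_j)$ into terms indexed by $(k_j)_{j\in T}$, and push each term forward to the contrasts. There are three cases.

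- If all $k_j$ are zero, the term does not depend on $\sigma$.
- If all $k_j$ are nonzero, changing $\sigma$ translates every $y_j$ by the same vector $\pm2a$. The phases are unchanged because $a\in q\mathbb Z^D$. The two push-forwards are therefore equal.
- Otherwise, (a) gives $\sum_j\omega_j(k_j)\ne0$. For every frequency $u$ of $T$, the points $u_j+\omega_j(k_j)$ then sum to a nonzero point of $(2\pi/q)\mathbb Z_q^D$, so one of them satisfies the condition in (7). The transform of the push-forward is at most $\prod_j\hat w(u_j+\omega_j(k_j))\le4^{-H}$ in modulus. By inversion, its $\ell_1$ norm is at most $V4^{-H}$.

Since $4^{-H}\le m^{-2.7}$, for large $C_0$ we obtain
$$\|p_T^+-p_T^-\|_1\le2M^{Dl}V4^{-H}\le m^{-2}.$$
The joint distributions of the contrasts of all $m$ tasks thus differ by at most $1/m\le\gamma$ in $\ell_1$.

**Step 2: The Oracle Is Accurate.** Consider a team of special workers. Let $\mathcal E$ be the event that they are all in the same mode, which has probability $2^{1-l}$. First coordinates of errors differ by at most $2\gamma M<M$ within a mode, and by more than $M$ between modes. Thus $Z$ determines whether $\mathcal E$ occurs. Outside $\mathcal E$, it also determines which of $\pm a$ is the center of $\xi_1$.

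Take a solution $(k_j)$ from (b), and let
$$\Theta=\sum_{j\in T}\omega_j(k_j)\cdot\xi_j\pmod{2\pi},\qquad\Theta\in(-\pi,\pi].$$
The frequencies sum to zero, so $\Theta$ is a function of $Z$.

Given that worker $j$ is patterned, the mean of $e^{\mathrm i\omega_j(k_j)\cdot\xi_j}$ is the sum of the $b_k$ with $L_j(k+k_j)=0$. This is at least $b_{-k_j}\ge(1-\gamma)^D$. Given that all workers are patterned, it follows that $\mathbb E(1-\cos\Theta)\le Dl\gamma$. By Markov's inequality, $|\Theta|>\gamma^{1/3}$ then has probability $O(\gamma^{1/3})$.

Given that all workers are plain, $\omega_1(k_1)\cdot\xi_1$ is uniform on a finite subgroup of the circle and is independent of the other summands. The order of this subgroup is the order of $L_1(k_1)$. It exceeds $J$, because (a) gives $L_1(sk_1)\ne0$ for $1\le s\le J$. Hence $|\Theta|\le\gamma^{1/3}$ has probability at most $\gamma^{1/3}/\pi+\gamma$.

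Define a function of the contrasts, the same for both crowds, by
$$S=\begin{cases}1&\text{on }\mathcal E\text{ if }|\Theta|\le\gamma^{1/3},\\-1&\text{on }\mathcal E\text{ if }|\Theta|>\gamma^{1/3},\\0&\text{outside }\mathcal E.\end{cases}$$
On $\mathcal E$, the center of $\xi_1$ is $\sigma Sa$, except with probability $O(\gamma^{1/3})$. A rule that knows $\sigma$ can therefore subtract the correct center, except with probability $O(\gamma^{1/3})$. Its squared error is at most $D\gamma^2M^2$ when it succeeds, and at most $4DM^2$ otherwise. So the distribution oracle has error $O(\gamma^{1/3})M^2$ on this team.

Let $\xi_{1,1}$ be the first coordinate of $\xi_1$. On $\mathcal E$, success implies $\sigma\xi_{1,1}S\ge(1-3\gamma)M$. Consequently,
$$\sigma\,\mathbb E^\sigma[\xi_{1,1}S]\ge\big(2^{1-l}-O(\gamma^{1/3})\big)M.\tag{9}$$

**Step 3: No Algorithm Is Accurate on Both Crowds.** Draw the truths uniformly, and consider a task whose workers are all special. Write its estimate as $A_1-\Gamma$ with $\Gamma\in[-M,M]^D$, as in Sect. 2, and let $\Gamma_1$ be the first coordinate. By Step 1,
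$$|\mathbb E^+[\Gamma_1S]-\mathbb E^-[\Gamma_1S]|\le\gamma M.$$
Put $e_\sigma=\mathbb E^\sigma[(\xi_{1,1}-\Gamma_1)S]$. Then (9) gives $e_+-e_-\ge(2^{2-l}-O(\gamma^{1/3}))M$. Since $\mathbb E^\sigma S^2=2^{1-l}$, the Cauchy–Schwarz inequality yields
$$\frac12\sum_\sigma\mathbb E^\sigma\|\xi_1-\Gamma\|_2^2\ge2^{l-1}\frac{(e_+-e_-)^2}{4}\ge\big(2^{1-l}-O(\gamma^{1/3})\big)M^2.\tag{10}$$

**Proof of Theorem 2.** Choose $J$ so that the terms $O(\gamma^{1/3})$ and $D\gamma^2$ are at most $\varepsilon$. Choose $c$ so that $n\le n_0$, which makes every worker special. Step 2 bounds $\mathrm E_{\mathcal{DO}}$. Each worker has $\mathbb E\|\xi_j\|_2^2\le(1+D\gamma^2)M^2$, which bounds $\mathrm E_{\mathcal{MV}}$. Averaging (10) over the tasks shows that some crowd and some truths give $\mathrm E_{\mathcal{ALG}}\ge(\frac14-\varepsilon)M^2$. ∎

**Proof of the Lower Bounds in Theorems 1 and 3.** Choose $J$, depending only on $l$ and $D$, so that the terms $O(\gamma^{1/3})$ are at most $2^{-l-1}$. Average over $\sigma$ and uniform truths. By Step 2 and (10), a task whose workers are all special has excess error at least $2^{-l}M^2$. By (2), every other task has nonnegative excess error.

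If the special workers are chosen uniformly from the pool, a given team is entirely special with probability
$$\binom{n_1}{l}\Big/\binom nl\ge\Big(\frac{n_1}{ln}\Big)^l.$$
For any assignment, some choice therefore covers at least this fraction of the tasks. Hence
$$\mathcal R(G)\ge2^{-l}M^2\Big(\frac{n_1}{ln}\Big)^l\ge cM^2\min\Big\{1,\frac{\Lambda^{D\beta l}}{n^l}\Big\}.$$
Here $\beta l=2$ for $l=3$, and $\beta l=1/(l-2)$ for $l\ge4$. ∎

### C Proof of Proposition 1

Fix a task and a coordinate $d$. Take averages over the $s\ge m/n^l$ other tasks of the same team. Let $Y$ be coordinate $d$ of the first response, so that $|Y|\le2N$. Let $\hat p$ be the empirical distribution of the contrasts, let $\nu$ be as in Lemma 3, and put
$$\hat\nu(z)=\operatorname{avg}\big(Y\mathbf 1\{Z=z\}\big)-\operatorname{avg}(Y)\,\hat p(z).$$
Let $\bar t\in[0,N]$ be the average of coordinate $d$ of the truths. The three empirical quantities have means $\bar t\,p_T(z)+\nu(z)$, $\bar t$ and $p_T(z)$. Their standard deviations are at most $2N/\sqrt s$, $2N/\sqrt s$ and $1/\sqrt s$. Thus $\mathbb E|\hat\nu(z)-\nu(z)|\le5N/\sqrt s$.

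Let $\hat g_d$ be $\hat\nu/\hat p$ clipped to $[-M,M]$, and zero where $\hat p=0$. Return $A_1-\hat g(Z)$. For each $z$,
$$p_T|g_{T,d}-\hat g_d|\le|\hat\nu-\nu|+3M|\hat p-p_T|,$$
and the right side has expectation at most $6N/\sqrt s$. The function $\hat g$ is independent of the current task, so the excess error is $\mathbb E\sum_zp_T\|g_T-\hat g\|_2^2$. This is at most $2M\cdot DV\cdot6N/\sqrt s$. ∎
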